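\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proofi}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Per}{\operatorname{Per}}

\begin{document}

\title{Lempel--Ziv Coding of Mixing Gibbs Fields\\ and Kelvin's Foam Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast Lempel--Ziv coding can approach the entropy rate $h$ of a Gibbs field on $\Z^d$, $d\ge2$. The field is assumed to be strongly spatially mixing, with a finite-range interaction that has no hard constraints and connects the lattice. When $N$ sites are read in the best order, the per-site redundancy of LZ77 is almost surely $(K+o(1))(h/\log N)^{1/d}$. Here $K$ is the value of Kelvin's minimal foam problem for a surface tension defined by the entropy of the field. No multidimensional scheme that copies windows from a family of polynomial complexity, at $\log N$ bits per pointer, has a smaller constant. Without the mixing assumption, the order $(\log N)^{-1/d}$ is still optimal for these schemes, and the Peano--Hilbert scan attains it. Along that scan, the mean redundancy is at least of this order for every ergodic source whose letters are not independent given its Pinsker factor.
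\end{abstract}

\section{INTRODUCTION}

The redundancy of a lossless code is the amount by which its length per site exceeds the entropy rate of the source. A code is universal if its redundancy tends to zero for every ergodic source, and universal codes are compared by the speed of this convergence. For the algorithms LZ77~\cite{LZ77} and LZ78~\cite{LZ78} the speed is well understood in one dimension. On $N$ letters of a Markov source the redundancy is $O(\log\log N/\log N)$, and for LZ78 it is $O(1/\log N)$; see~\cite{LS,PWZ,Sav,Wyn}.

Lempel and Ziv~\cite{LZ86} obtained a universal code for images by reading the image along a Peano--Hilbert curve. Kr\"uger, Mont\'ufar, Seiler and Siegmund-Schultze~\cite{KMSS} constructed universally typical sets on $\Z^d$ directly from the statistics of cubical blocks. They argued that scanning hides correlations, and that keeping the blocks intact should make compression converge faster. In~\cite{KMSS2} they proposed a pointer code based on cubes, and stated the expectation that the Peano--Hilbert algorithm has a suboptimal rate. The same question arises in physics, where compression is used to measure entropy. The lack of known rates is noted in~\cite{MCL}, and~\cite{SPB} conjectures that the reduction to one dimension is the main source of error.

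We answer this question for dictionary methods, by which we mean codes that describe an array through pointers of $\log N$ bits to repeated pieces. For a strongly mixing Gibbs source whose interaction connects the lattice, we find the exact leading term of the smallest possible redundancy. The reason for its form is as follows. A repeated piece carries about $\log N$ bits and so has about $(\log N)/h$ sites. Its pointer ignores the correlations across its surface. The encoder therefore has to divide space into cells of equal volume and least total surface, which is Kelvin's problem. We prove that this is the only loss at leading order, and that the optimum is attained by ordinary LZ77 along a suitable scan. Thus, for these sources, a multidimensional dictionary has no advantage over a well chosen scan, even in the constant.

The Peano--Hilbert scan has the optimal order $(\log N)^{-1/d}$ for all connected finite-range Gibbs sources without hard constraints, also at critical points and under phase coexistence. Its constant can be strictly suboptimal, as we show for a source whose best cells are hexagons. Its slow convergence is not special to Gibbs sources: a lower bound of this order holds in the mean for every ergodic source whose letters are not conditionally independent given the maximal factor of zero entropy.

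The closest earlier results that we know are of a different kind. Ga\'nczorz~\cite{Gan} proves lower bounds for dictionary compressors on specially constructed strings, where the loss also occurs at phrase boundaries. Match lengths in random fields are studied in~\cite{DK}, the choice of a scan for prediction in~\cite{CMW}, and the excess entropy of planar blocks in~\cite{FC}. Our proofs use Ziv's counting argument~\cite{PWZ}, conditioning on a cutset as in~\cite{RN}, and the mixing theorem of Rudolph and Weiss~\cite{RW}. The passage to the continuum adapts the treatment of submodular perimeters by Chambolle, Giacomini and Lussardi~\cite{CGL}.

\section{SETTINGS}

Let $d\ge2$, let $\A$ be a finite alphabet with $|\A|\ge2$, and let $X$ be a random element of $\A^{\Z^d}$ with a stationary law $\mu$ of entropy rate $h$. Logarithms have base $2$, and lattice distances are taken in the maximum norm. We put
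\[
\Lambda_n=\{0,\dots,n-1\}^d,\qquad N=n^d,\qquad t=\log N .
\]
For a finite set $S\subset\Z^d$ and a sample $x$, the information, entropy and excess entropy of $S$ are
\[
i(S)=-\log\mu(x_S),\qquad H(S)=\E\, i(S),\qquad e(S)=H(S)-h|S| .
\]
If $\prec$ denotes the lexicographic order, then $h=H(X_0\mid X_w,\ w\prec0)$. By the chain rule, $e\ge0$. The function $e$ is submodular, and subadditive on disjoint sets.

We write $\partial S$ for the set of nearest-neighbour edges leaving $S$. Recall that $|\partial S|\ge2d|S|^{1-1/d}$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-O(N^{-2})$. It then holds eventually almost surely.

\medskip
We call $\mu$ a \emph{Gibbs source} if it is a Gibbs measure for a translation-invariant real-valued interaction of finite range $r$; see~\cite{Geo}. The conditional probability of any letter, given any set of other sites, then lies in $[c,1-c]$. We call this property \emph{finite energy}. Changing the configuration outside $S$ changes the conditional probabilities in $S$ by a factor of at most $2^{C|\partial S|}$. Since also $h|S|\ge H(X_S\mid X_{S^c})$, we have, for disjoint finite $S$ and $T$,
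\begin{equation}\label{eq:glue}
|i(S\cup T)-i(S)-i(T)|\le C|\partial S|,\qquad e(S)\le C|\partial S| .
\end{equation}

A vector $v\ne0$ is a \emph{bond} if $X_0$ and $X_v$ are dependent given some configuration of all other sites. A Gibbs source is \emph{connected} if its bonds generate $\Z^d$. This excludes, for instance, fields of independent rows. A Gibbs source is \emph{strongly mixing} if
\begin{equation}\label{eq:mix}
\bigl|\log\mu(x_u\mid x_{F\cup\{v\}})-\log\mu(x_u\mid x_F)\bigr|\le Ce^{-c|u-v|}
\end{equation}
for all $x$, all finite $F$ and all distinct $u,v\notin F$. This is strong spatial mixing on arbitrary domains. It holds under Dobrushin's uniqueness condition~\cite[Chapter~8]{Geo}. It also holds for the ferromagnetic Ising model at every temperature above the critical one~\cite[Corollary~1.8]{DSS}.

\medskip
A \emph{scan} $\pi$ is an ordering of $\Lambda_n$ for each $n$. It may jump and may depend on $\mu$, but not on the sample. It turns the sample into a string. Let $z_\pi$ be the least number of phrases in a factorization of this string such that each phrase, without its last letter, has an occurrence starting earlier. This is the number of phrases of LZ77 with an unbounded window. It is at most the number of LZ78 phrases, which is $O(N/t)$. We define the rate
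\[
R_\pi=t\,z_\pi/N .
\]
Phrase lengths and last letters cost $O(\log t/t)=o(t^{-1/d})$ further bits per site, so they affect none of our results.

The \emph{Peano--Hilbert scan} is defined when $n$ is a power of $2$, and statements about it refer to these $n$. We use three of its properties. Each dyadic cube is an interval of the scan. Consecutive sites are neighbours. Up to translation, only a bounded number of orders occur in the dyadic cubes of any given side.

\medskip
A \emph{window} $W=(W_1,\dots,W_s)$ is a sequence of distinct sites of $\Lambda_n$, and its content is the word $x_W\in\A^s$. A \emph{dictionary scheme} $\W$ is a family of windows for each $n$, chosen independently of the sample, of polynomial complexity in the following sense: for some constant $a$, each site lies in at most $(st)^a$ windows of size $s$. Examples are the intervals of a scan, and the rectangular boxes in all their lattice orientations.

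Two windows of $\W$ are \emph{partners} if they have the same content and $W_j\ne W'_j$ for all $j$. A window with a partner is \emph{repeated}. We define
\[
R_\W=\frac1N\min\bigl\{\,t\,|\F|+|U|\log|\A|\,\bigr\},
\]
where $\F$ runs over the families of disjoint repeated windows and $U$ is the set of sites not covered by $\F$. Thus a copy costs one pointer, and all other letters are written out. We charge nothing for shapes and do not require decodability, which only strengthens lower bounds. If $\W$ consists of the intervals of $\pi$, then
\begin{equation}\label{eq:scan}
R_\pi\ge R_\W-O(1/t).
\end{equation}

\medskip
For a strongly mixing Gibbs source we define the \emph{entropic surface tension}
\begin{equation}\label{eq:tau}
\tau(p)=\int_0^\infty\Bigl[H\bigl(X_0\mid X_w,\ w\prec0,\ p\cdot w>-s\bigr)-h\Bigr]\,ds,\qquad p\in\R^d .
\end{equation}
We will see that $\tau$ is finite, continuous and positively homogeneous. For a set $A\subset\R^d$ of finite perimeter $\Per(A)$, let $P_\tau(A)$ be the integral of $\tau(\text{inner normal})$ over its reduced boundary. We refer to~\cite{AFP} for the standard facts on such sets. The \emph{Kelvin constant} of the source is
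\begin{equation}\label{eq:K}
K=\inf\ L^{-d}\sum_{j=1}^{L^d}P_\tau(A_j),
\end{equation}
where the infimum is over all integers $L\ge1$ and all partitions of $[0,L]^d$ into sets $A_j$ of finite perimeter and volume $1$.

\section{RESULTS}

Our main result is the following.

\begin{theorem}[Foam theorem]\label{ThFoam}
Let $\mu$ be a connected, strongly mixing Gibbs source. Then $0<K<\infty$, and the following hold $\mu$-almost surely.
\begin{enumerate}
\item[a)] For any given dictionary scheme $\W$,
\[
\liminf_{n\to\infty}\ (\log N)^{1/d}\,(R_\W-h)\ \ge\ K\,h^{1/d}.
\]
The same bound holds for $R_\pi$, for any given scan $\pi$.
\item[b)] For a suitable scan $\pi$,
\[
\lim_{n\to\infty}\ (\log N)^{1/d}\,(R_\pi-h)\ =\ K\,h^{1/d}.
\]
\end{enumerate}
\end{theorem}

The scan in b) runs through cubes of side $\lceil t^3\rceil$ and uses the same order in each of them. An encoder can try all such orders and name the best one in $N^{o(1)}$ bits. The upper bound in b) is therefore achieved by a single code that does not know the source.

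The lower bounds start from the fact that a Gibbs source is far from any law under which the pieces of a partition are independent. For a probability distribution $p$ on a product of two finite sets, let $\|\sqrt p\|$ be the operator norm of the matrix $(\sqrt{p(\xi,\eta)})$. This matrix has Frobenius norm $1$. Hence $\|\sqrt p\|\le1$, with equality exactly when $p$ is a product. Operator norms multiply under tensor products, so
\begin{equation}\label{eq:op}
\sum_{\xi,\eta}\Bigl(Q_1(\xi)\,Q_2(\eta)\prod_jp_j(\xi_j,\eta_j)\Bigr)^{1/2}\le\prod_j\|\sqrt{p_j}\|
\end{equation}
for all subprobability distributions $Q_1,Q_2$ of the vectors $\xi=(\xi_j)$ and $\eta=(\eta_j)$. This is the familiar bound by the largest Schmidt coefficient.

\begin{lemma}[Cutting lemma]\label{LemCut}
Let $\mu$ be a connected Gibbs source and $V\subset\Z^d$ a finite set. Let $\nu$ be a mixture of conditional laws of $X_V$ given $X_{V^c}$. Consider a partition of $V$ in which $B$ nearest-neighbour edges join different classes. If the classes are independent under a law $Q$ on $\A^V$, then
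\[
\sum_{x\in\A^V}\sqrt{\nu(x)Q(x)}\le2^{-cB+C|\partial V|},
\]
where $c$ and $C$ depend only on $\mu$.
\end{lemma}

\begin{proofi}[Proof of Lemma~\ref{LemCut}]
Write each unit vector as a sum of bonds. Near every cut edge that is not close to $V^c$ we then find a pair of sites that lie in different classes and differ by a bond. Select greedily at least $cB-C|\partial V|$ such pairs whose $r$-neighbourhoods are disjoint and contained in $V$. A random colouring shows that the classes can be coloured red and blue so that at least half of the pairs receive both colours. Keep these pairs, and let $M$ be their number.

Write $x=(y,\xi,\eta)$, where $\xi$ and $\eta$ are the letters at the red and the blue ends of the pairs. Given $y$, the vectors $\xi$ and $\eta$ are independent under $Q$. Under $\nu$ the pairs are independent given $y$, with laws $p_j^y$ that depend only on their neighbourhoods. By~\eqref{eq:op} and the Cauchy--Schwarz inequality,
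\[
\sum_x\sqrt{\nu(x)Q(x)}\le\sum_y\sqrt{\nu(y)Q(y)}\prod_j\bigl\|\sqrt{\smash[b]{p_j^y}}\bigr\|\le\Bigl(\E_\nu\prod_j\bigl\|\sqrt{\smash[b]{p_j^y}}\bigr\|^2\Bigr)^{1/2}.
\]
By finite energy and the definition of a bond, each factor is at most $1-c$ with conditional probability at least $c$, given the other neighbourhoods. The expectation is therefore at most $(1-c^2)^M$.
\end{proofi}

The next theorem gives the order of the redundancy at every temperature. Its proof also provides the bound on the total surface of the phrases that is needed for Theorem~\ref{ThFoam}.

\begin{theorem}[Surface-order theorem]\label{ThOrder}
Let $\mu$ be a connected Gibbs source.
\begin{enumerate}
\item[a)] For every dictionary scheme there is a $c>0$ such that w.h.p.
\[
R_\W\ge i(\Lambda_n)/N+c\,(\log N)^{-1/d}.
\]
The same holds for $R_\pi$, for every scan $\pi$.
\item[b)] For the Peano--Hilbert scan and every sample,
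\[
R_\pi\le i(\Lambda_n)/N+C\,(\log N)^{-1/d}.
\]
\end{enumerate}
For large $n$, both bounds also hold for the expected rates, with $h$ in place of $i(\Lambda_n)/N$.
\end{theorem}

For the Peano--Hilbert scan the lower bound needs no Gibbs structure. Let $\Pi$ be the Pinsker $\sigma$-algebra of $\mu$, that is, the largest invariant $\sigma$-algebra of zero entropy.

\begin{theorem}[Peano--Hilbert theorem]\label{ThErg}
Let $\mu$ be an ergodic source whose letters $X_v$, $v\in\Z^d$, are not conditionally independent given $\Pi$. Then, for the Peano--Hilbert scan,
\[
\liminf_{n\to\infty}\ (\log N)^{1/d}\,(\E R_\pi-h)>0 .
\]
\end{theorem}

In particular, among sources with trivial $\Pi$, only those with independent letters can have a faster rate. Finally, we compare the optimum with the two methods discussed in~\cite{KMSS}.

\begin{corollary}\label{Cor}
\begin{enumerate}
\item[a)] Let $\mu$ be as in Theorem~\ref{ThFoam}. Let $\hat h$ be the per-site entropy of the non-overlapping empirical $k$-block distribution, with $k=\lfloor(\frac12\log_{|\A|}N)^{1/d}\rfloor$. This is the quantity that defines the universally typical sets of~\cite{KMSS}. Then
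\[
\E\hat h-h=\frac{P_\tau([0,1]^d)+o(1)}{k}\ \ge\ \bigl(2^{1/d}K-o(1)\bigr)\,(h/\log N)^{1/d}.
\]
\item[b)] There is a connected, strongly mixing Gibbs source on $\Z^2$ for which the bound of Theorem~\ref{ThFoam}~a) holds with $2K/\sqrt3$ in place of $K$, both for the Peano--Hilbert scan and for every dictionary scheme whose windows are axis-parallel rectangles.
\end{enumerate}
\end{corollary}

\section{PROOFS}

Throughout this section, $m=\lceil t^3\rceil$ and $\rho=\lceil(\log t)^2\rceil$.

\begin{proofi}[Proof of Theorem~\ref{ThOrder}~a)]
We show that repeated windows rarely carry much more than $t$ bits, and then apply Lemma~\ref{LemCut}.

\medskip\noindent\emph{Long windows.} Let $W,W'$ have size $s$, with $W_j\ne W'_j$ for all $j$. Reveal the sites one at a time. Each of the $s$ equations $X_{W_j}=X_{W'_j}$ is decided at its later site, and each site decides at most two equations. By finite energy,
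\begin{equation}\label{eq:match}
\mu(X_W=X_{W'})\le(1-c)^{s/2}.
\end{equation}
There are $N^{O(1)}$ pairs of windows. Hence w.h.p.\ every repeated window belongs to the family $\W'$ of windows of size at most $Ct$. Each site lies in at most $t^{a'}$ members of $\W'$, for a constant $a'$.

\medskip\noindent\emph{Information in a repeated window.} Let $G$ be the set of sites having a coordinate congruent to one of $0,\dots,r-1$ modulo $m$. Its complement consists of cubes, which we call rooms. Let $\nu$ be the conditional law of $X$ given $X_G$. The rooms are independent under $\nu$. If $W$ misses $G$, then~\eqref{eq:match} also holds for $\nu$, as one sees by revealing $G$ first.

Put $b=2a'+4$. Call $W\in\W'$ \emph{exceptional} if it misses $G$, is repeated, and satisfies $-\log\nu(x_W)>t+b\log t$. Such a window has at least $ct$ sites. We estimate the $\nu$-probability that a fixed $W$ is exceptional. Only $t^{O(1)}$ members of $\W'$ share a room with $W$, and by~\eqref{eq:match} one of them is a partner with probability at most $N^{-c}$. The content of any other window is independent of $X_W$. The probability that it equals $X_W$ while $\nu(X_W)<t^{-b}/N$ is at most $t^{-b}/N$. Summing over all pairs shows that the expected number of exceptional windows is at most $2N/t^4$.

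Changing one room changes this number by at most $t^{O(1)}$. Indeed, only $t^{O(1)}$ members of $\W'$ meet the room. A window missing the room can change its status only if it has no partner missing the room, and its content is the old or new content of a window meeting the room. Two such windows with equal contents are not partners, so they share a site. Hence there are $t^{O(1)}$ of them for each content. McDiarmid's bounded-differences inequality~\cite{McD} now shows that w.h.p.\ there are at most $N/t^3$ exceptional windows.

Call a family $\F\subset\W'$ \emph{admissible} if it consists of at most $N\log|\A|/t$ disjoint windows, all at distance more than $\rho$ from $G$. There are $2^{O(N\log t/t)}$ admissible families. Take a family attaining $R_\W$, and remove its exceptional windows and its windows within distance $\rho$ of $G$. This uncovers $O(N\rho/t^2)$ sites. W.h.p.\ we obtain an admissible family $\F$, with uncovered set $U$, such that
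\begin{equation}\label{eq:family}
\begin{gathered}
t\,|\F|+|U|\log|\A|\le NR_\W+O(N/t),\\
-\log\nu(x_W)\le t+b\log t\quad\text{for all }W\in\F.
\end{gathered}
\end{equation}

\medskip\noindent\emph{The cost of the surface.} For any admissible family let
\[
B(\F)=|U|+\sum_{W\in\F}|\partial W|,\qquad Q_\F(x)=|\A|^{-|U\setminus G|}\prod_{W\in\F}\nu(x_W).
\]
Then $Q_\F$ is a law on the configurations in $V=\Lambda_n\setminus G$, under which the windows and the uncovered sites are independent. Both $|\partial V|$ and $|\Lambda_n\cap G|$ are $O(N/t^3)$. Lemma~\ref{LemCut} therefore gives
\[
\E_\nu\sqrt{Q_\F(X_V)/\nu(X_V)}\le2^{-cB(\F)+O(N/t^3)}.
\]
By Markov's inequality and a union bound, w.h.p.\ all admissible families satisfy
\[
-\log Q_\F(x_V)\ge-\log\nu(x_V)+cB(\F)-CN\log t/t .
\]
By finite energy and the remark preceding~\eqref{eq:glue}, $-\log\nu(x_V)=i(\Lambda_n)+O(N/t^3)$. For the family in~\eqref{eq:family} we conclude that
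\begin{equation}\label{eq:surface}
NR_\W\ge i(\Lambda_n)+cB(\F)-O(N\log t/t).
\end{equation}
Its windows have size at most $Ct$, so the isoperimetric inequality gives $B(\F)\ge cNt^{-1/d}$. This dominates the error term because $d\ge2$. The claim for scans follows from~\eqref{eq:scan}. The bound in the mean follows because $i(\Lambda_n)\le CN$ always and $H(\Lambda_n)\ge hN$.
\end{proofi}

\begin{proofi}[Proof of Theorem~\ref{ThOrder}~b)]
A Peano--Hilbert interval $S$ of length $s$ is a disjoint union of dyadic cubes, with a bounded number of each size. Hence $|\partial S|\le Cs^{1-1/d}$. It also lies in two consecutive dyadic cubes of volume at most $2^ds$. So there are at most $Cs$ such intervals, as ordered sets, up to translation. Summing over one interval of each shape, put
\[
q(w)=c\,|w|^{-3}\sum_{|S|=|w|}\mu(X_S=w),
\]
with $c$ so small that $\sum_wq(w)\le1$.

Let $S_1,\dots,S_z$ be the LZ78 phrases, so that $z_\pi\le z=O(N/t)$. The contents of the first $z-1$ phrases are distinct. Jensen's inequality gives
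\[
(z-1)\log(z-1)\le-\sum_j\log q(x_{S_j})\le\sum_ji(S_j)+C\sum_j\log(2|S_j|).
\]
Since $z\log(2N/z)=O(N\log t/t)$, it follows that $zt\le\sum_ji(S_j)+O(N\log t/t)$. By~\eqref{eq:glue} and H\"older's inequality,
\[
\sum_ji(S_j)\le i(\Lambda_n)+C\sum_j|S_j|^{1-1/d}\le i(\Lambda_n)+Cz^{1/d}N^{1-1/d}.
\]
This proves b). For the mean we use $e(\Lambda_n)=O(n^{d-1})$.
\end{proofi}

\begin{proofi}[Proof of Theorem~\ref{ThErg}]
The plan is to shorten the LZ77 description by $cNt^{-1/d}$ bits on average. The shortened description still needs $hN$ bits.

The hypothesis implies $h>0$. We use the standard inequality $H(X_{\Lambda_n}\mid\Pi)\ge hN$ and the following theorem. For every finite $D$ and $\varepsilon>0$ there is a $\Delta$ such that
\begin{equation}\label{eq:RW}
H(X_{D+F}\mid\Pi)\ge|F|\bigl(H(X_D\mid\Pi)-\varepsilon\bigr)
\end{equation}
whenever the points of the finite set $F$ have mutual distances at least $\Delta$. This is \cite[Theorem~2.13]{RW}, applied to the product of $\mu$ with a Bernoulli shift. The join of $\Pi$ with the Bernoulli factor is free, and the product has completely positive entropy relative to it~\cite{GTW}.

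Let $\mu_\omega$ be the conditional law given $\Pi$. Choose a minimal finite set $D$ whose letters are not conditionally independent. For a splitting $D=U\sqcup V$ into nonempty sets, regard the $\mu_\omega$-law of $X_D$ as a law $p$ on $\A^U\times\A^V$. Let $\varphi(\omega)$ be the minimum of $-\log\|\sqrt p\|$ over all splittings. This function is bounded. By minimality of $D$, almost surely $\varphi(\omega)=0$ only if all letters in $D$ are independent under $\mu_\omega$. Hence $\alpha=\E\varphi>0$.

\medskip\noindent\emph{1. Long phrases.} Call an LZ77 phrase \emph{long} if it has more than $\beta t$ sites, and let $Y$ be the number of sites in long phrases. We claim that for every $\delta>0$ we can choose $\beta$ so that $\E Y\le\delta N$ for large $n$.

By the Shannon--McMillan theorem in $L^1$~\cite{Kie}, there is a power of two $k_0$ with
\[
\E\bigl(\lceil i(\Lambda_{k_0})\rceil-hk_0^d\bigr)^+\le\delta hk_0^d/2 .
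\]
Describe each long phrase by its position, length, source and last letter, using at most $4t$ bits. Then describe every dyadic $k_0$-cube not contained in a long phrase by its Shannon codeword. This determines the array. The omitted cubes cover at least $Y-2k_0^dN/(\beta t)$ sites. Therefore
\[
hN\le h(N-\E Y)+\delta hN/2+4N/\beta+o(N),
\]
which proves the claim.

\medskip\noindent\emph{2. Tests.} Let $k$ be the least power of two with $k^d\ge\beta t$. Choose a coordinate direction in which $D$ has at least two different coordinates. Two dyadic $2k$-cubes that are adjacent in this direction have $2^{d-1}\ge2$ adjacent pairs of $k$-subcubes. At most one of these pairs is consecutive in the scan. In each dyadic $4k$-cube we can thus fix two $k$-cubes that are adjacent in this direction and are not consecutive.

Inside their union place $M_0\asymp k^{d-1}$ disjoint translates of $D$, each meeting both cubes. We call them \emph{tests}, and arrange that all translation vectors have mutual distances at least $\Delta$. The total number of tests is $M\asymp Nt^{-1/d}$, with constants depending on $\beta$ and $\Delta$.

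Call a test \emph{active} if its $4k$-cube meets no long phrase and the test contains no last letter of a phrase. Since $(4k)^d<8^d\beta t$, a long phrase of length $\ell$ meets at most $(1+2\cdot8^d)\ell/(4k)^d$ of the $4k$-cubes. There are $O(N/t)=o(M)$ last letters. Hence the expected number of inactive tests is at most $(C\delta+o(1))M$, where $C$ depends only on $d$.

An active test does not lie in a single phrase, since that phrase would contain an entire $k$-cube and be long. Let $V$ be its part in the last phrase that meets it, and let $U$ be the rest. We \emph{mark} the sites of $V$. A phrase contains at most $2M_0|D|=O(t^{1-1/d})$ marked sites.

\medskip\noindent\emph{3. A shorter description.} Let $y$ be the scanned string. For $O\subset\{0,\dots,\lfloor\beta t\rfloor\}$ with $|O|\le2M_0|D|$, and for $\xi\in\A^O$, let $n_O(\xi)$ be the number of positions $p\in\{1,\dots,N\}$ with $y_{p+O}=\xi$. In particular, $n_\emptyset=N$. This table has $N^{o(1)}$ entries. Let $\Theta$ consist of the table, the phrase lengths and the last letters. Then $H(\Theta)=O(N\log t/t)=o(M)$, and $\Theta$ determines the active tests and their splittings.

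Given $\omega$ and $\Theta$, describe the phrases in order. Consider a phrase of length $\ell$ whose marked sites have offsets $O$ and letters $\xi$. First encode $\xi$, using the probabilities $\mu_\omega(x_V\mid x_U)$ of the tests concerned. This is possible because each $x_U$ is already known. The source of the copy now either overlaps the phrase, or lies in the known part of the string and shows $\xi$ at the offsets $O$. This leaves at most $\ell+n_O(\xi)\le(1+\ell)n_O(\xi)$ candidates. Put
\[
\Gamma=\sum_{\text{active tests}}\log\mu_\omega(x_V\mid x_U)-\sum_{\text{phrases}}\log\frac{n_O(\xi)}N .
\]
The ideal length of this description is at most $tz_\pi-\Gamma+\sum\log(1+\ell)$, and the last sum is $o(M)$. Consequently
\begin{equation}\label{eq:saving}
hN\le H(X_{\Lambda_n}\mid\Pi)\le t\,\E z_\pi-\E\Gamma+o(M).
\end{equation}

\medskip\noindent\emph{4. The saving.} Let $\mathsf P_\omega$ be the product of the $\mu_\omega$-laws of the $M$ tests. Fix $\omega$ and $\Theta$, and regard $\Gamma$ as a function of the letters in the tests. The product of the numbers $n_O(\xi)/N$ is a subprobability distribution of the marked letters. Apply~\eqref{eq:op} to it and to the $\mathsf P_\omega$-law of the letters in the sets $U$. With $\sigma_u$ denoting the shift, we get
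\[
\log\E_{\mathsf P_\omega}2^{-\Gamma/2}\le-\sum_{D+u\text{ active}}\varphi(\sigma_u\omega).
\]
By~\eqref{eq:RW}, the law of the test letters given $(\omega,\Theta)$ has expected relative entropy at most $\varepsilon M+H(\Theta)$ with respect to $\mathsf P_\omega$. The variational inequality $\E_Qf\le D(Q\|P)+\log\E_P2^f$ gives
\[
\tfrac12\E\Gamma\ge\bigl(\alpha-C\delta\|\varphi\|_\infty-\varepsilon-o(1)\bigr)M .
\]
If $\delta$ and $\varepsilon$ are chosen small at the outset, then $\E\Gamma\ge\alpha M$ for large $n$. Now~\eqref{eq:saving} proves the theorem.
\end{proofi}

From here on $\mu$ is a strongly mixing Gibbs source. We prepare the proof of Theorem~\ref{ThFoam} with one probabilistic and three geometric lemmas.

\begin{lemma}[Concentration]\label{LemConc}
Let $k$ be large. Let $(f_v)$ be a family of at most $M$ uniformly bounded functions, indexed by sites, where $f_v$ depends only on the letters within distance $k$ of $v$. Then
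\[
\mu\Bigl(\Bigl|\sum_v(f_v-\E f_v)\Bigr|\ge s\Bigr)\le2\exp\Bigl(-\frac{cs^2}{k^dM}+Me^{-ck}\Bigr).
\]
\end{lemma}

\begin{proofi}
Divide the indices into their $(4k)^d$ residue classes modulo $4k$. By~\eqref{eq:mix} and the chain rule, the joint law of the $k$-neighbourhoods in one class has density at most $\exp(Me^{-ck})$ with respect to the product of its marginals. H\"older's inequality over the classes and Hoeffding's lemma give
\[
\E\exp\Bigl(\theta\sum_v(f_v-\E f_v)\Bigr)\le\exp\bigl(C\theta^2k^dM+Me^{-ck}\bigr).
\]
Apply Markov's inequality and optimize over $\theta$.
\end{proofi}

We will apply this lemma, with $k=\rho$, to sums of informations. In the expansion
\begin{equation}\label{eq:chain}
i(S)=-\sum_{v\in S}\log\mu(x_v\mid x_w,\ w\in S,\ w\prec v)
\end{equation}
we may restrict each condition to $|w-v|\le\rho$. By~\eqref{eq:mix} this changes each term by at most $e^{-c\rho}$, which is smaller than any power of $1/t$.

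For an arbitrary set $S\subset\Z^d$ put
\[
g(S)=\mathbf 1_{\{0\in S\}}\bigl[H(X_0\mid X_w,\ w\in S,\ w\prec0)-h\bigr].
\]
Then $g\ge0$ and $g(\emptyset)=g(\Z^d)=0$. By~\eqref{eq:chain}, \eqref{eq:mix} and martingale convergence,
\begin{equation}\label{eq:g}
e(S)=\sum_{v\in\Z^d}g(S-v)\quad(S\text{ finite}),\qquad|g(S)-g(S')|\le C\sum_{w\in S\triangle S'}e^{-c|w|}.
\end{equation}
For a function $u$ on $\Z^d$ of at most linear growth, let $\bar g(u)=\int_\R g(\{u>s\})\,ds$. Adding a constant to $u$ does not change $\bar g(u)$, and
\begin{equation}\label{eq:gbar}
|\bar g(u)-\bar g(u')|\le C\sum_we^{-c|w|}|u(w)-u'(w)|.
\end{equation}
The value of $\bar g$ at the function $w\mapsto p\cdot w$ is $\tau(p)$. Thus $\tau$ is finite, Lipschitz continuous and positively homogeneous.

\begin{lemma}[Continuum limit]\label{LemCont}
Let $\lambda\to\infty$.
\begin{enumerate}
\item[a)] Suppose that the sets $\hat S_\lambda=\lambda^{-1}(S_\lambda+[0,1)^d)$ are uniformly bounded and converge in $L^1$ to a set $A$ of finite perimeter. Then $\liminf\lambda^{1-d}e(S_\lambda)\ge P_\tau(A)$.
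\item[b)] If $A$ is a bounded polyhedral set, then $\lambda^{1-d}\int_{[0,1)^d}e\bigl((\lambda A+\xi)\cap\Z^d\bigr)\,d\xi\to P_\tau(A)$.
\end{enumerate}
\end{lemma}

\begin{proofi}
a) For finitely supported $u\ge0$ let
\[
\bar e(u)=\int_0^\infty e(\{u>s\})\,ds=\sum_v\bar g\bigl(u(v+\cdot)\bigr).
\]
This extension of $e$ is translation invariant. It is convex because $e$ is submodular~\cite{Lov}. Let $\psi$ be a smooth, compactly supported probability density. Put $f_\lambda=\mathbf 1_{\hat S_\lambda}*\psi$ and $u_\lambda(v)=f_\lambda(v/\lambda)$. Then $u_\lambda$ is a convex combination of lattice translates of $\mathbf 1_{S_\lambda}$, so $e(S_\lambda)\ge\bar e(u_\lambda)$.

The functions $f_\lambda$ have uniformly bounded second derivatives. By Taylor's formula and~\eqref{eq:gbar},
\[
\bar g\bigl(u_\lambda(v+\cdot)\bigr)=\lambda^{-1}\tau\bigl(\nabla f_\lambda(v/\lambda)\bigr)+O(\lambda^{-2}).
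\]
The left side and the gradient both vanish when $u_\lambda(v)=0$, so only $O(\lambda^d)$ sites contribute. Also $f_\lambda\to\mathbf 1_A*\psi$ in $C^1$. Hence
\[
\lambda^{1-d}\bar e(u_\lambda)\to\int\tau\bigl(\nabla(\mathbf 1_A*\psi)\bigr).
\]
As $\psi$ concentrates at $0$, this integral tends to $P_\tau(A)$ by Reshetnyak's continuity theorem~\cite[Theorem~2.39]{AFP}.

b) By~\eqref{eq:g}, the integral equals $\int_{\R^d}g(\{w\in\Z^d:y+w\in\lambda A\})\,dy$. Points farther than $(\log\lambda)^2$ from the boundary of $\lambda A$ contribute $o(1)$. Points within $C(\log\lambda)^2$ of a face of dimension $d-2$ contribute $o(\lambda^{d-1})$. Each remaining point of $\lambda A$ lies at some depth $s$ below a single facet, with inner unit normal $p$. There the integrand is $g(\{w:p\cdot w>-s\})$, up to an error smaller than any power of $1/\lambda$. Integration over $s$ gives $\tau(p)+o(1)$ per unit area.
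\end{proofi}

\begin{lemma}[Nearly equal volumes]\label{LemVol}
For all $C_0,\varepsilon>0$ there is an $\eta>0$ with the following property. If $L\ge1/\eta$ and $A_0,A_1,\dots,A_z$ partition $[0,L]^d$, with
\[
\sum_{j\ge0}\Per(A_j)\le C_0L^d,\qquad|A_0|+\sum_{j\ge1}\bigl||A_j|-1\bigr|\le\eta L^d,
\]
then $\sum_{j\ge0}P_\tau(A_j)\ge(K-\varepsilon)L^d$.
\end{lemma}

\begin{proofi}
Dilate the partition so that volumes are multiplied by $1+2\sqrt\eta$, and put $q=(8\sqrt\eta)^{1/d}$. Apart from sets of total volume $O(\sqrt\eta)L^d$, all sets now have volume in $[1,1+q^d/2]$. If a set $A$ has density at most $1/2$ in every cube of the grid of mesh $q$, then $\Per(A)\ge c|A|/q$ by the relative isoperimetric inequality. Such sets have total volume $O(q)L^d$.

Every other set has density above $1/2$ in some grid cube. We reduce its volume to $1$ by removing its intersection with a suitable box in that cube. This adds $O(q^{d-1})$ to the total perimeter for each set.

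Enlarge the big cube to an integer side $L'$. Let $Z$ be the complement in it of the sets of volume $1$ just obtained. Its volume is an integer of size $O(q)L^d$. Since $P_\tau$ is subadditive on disjoint sets, forming $Z$ costs only the perimeter $O(L^{d-1})$ of the new margin.

By Fubini's theorem, some translate of the unit grid cuts $Z$ in total area at most $d|Z|$. Go through the cubes of this grid in turn and regroup $Z$ into sets of volume $1$, making one further hyperplane cut inside a unit cube for each set. This adds $O(|Z|)$ to the perimeter. We now have a partition as in~\eqref{eq:K}, so
\[
KL^d\le KL'^d\le(1+2\sqrt\eta)\sum_jP_\tau(A_j)+O(q)L^d .
\]
For small $\eta$ this gives the claim.
\end{proofi}

\begin{lemma}[Lattice foams]\label{LemFoam}
Let $\lambda\to\infty$ through integers, with $n/\lambda\to\infty$. Let $\Lambda_n$ be partitioned into a family $\F$ of sets and a set $U$, where
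\[
|U|+\sum_{W\in\F}|\partial W|=O(N/\lambda),\qquad\sum_{W\in\F}\bigl||W|-\lambda^d\bigr|=o(N).
\]
Then $e(U)+\sum_{W\in\F}e(W)\ge(K-o(1))N/\lambda$.
\end{lemma}

\begin{proofi}
Fix a large integer $L$ and put $\delta=1/L$. Divide $\Lambda_n$ into cubes of side $L\lambda$, discarding a margin of $o(N)$ sites. Replace each set of the partition by its intersections with the cubes. By~\eqref{eq:g}, this raises the total excess entropy by at most $C\delta N/\lambda$. The total boundary remains $O(N/\lambda)$, uniformly in $\delta$.

In each cube, merge the piece of $U$ and all pieces with fewer than $(\delta\lambda)^d$ sites into one waste piece. If the pieces of a cube have total boundary above $L^{d+1}\lambda^{d-1}$, declare the whole cube to be waste. Merging increases neither excess entropy nor boundary. By the isoperimetric inequality and Markov's inequality, the waste has at most $(C\delta+o(1))N$ sites.

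Each cube now has a bounded number of pieces $S$, and their rescaled perimeters are bounded. For large $\lambda$ there is a partition of the rescaled cube into sets $A_S$ such that
\[
\sum_S\bigl||A_S|-\lambda^{-d}|S|\bigr|\le\delta,\qquad\sum_SP_\tau(A_S)\le\lambda^{1-d}\sum_Se(S)+\delta,
\]
and $\sum_S\Per(A_S)\le\lambda^{1-d}\sum_S|\partial S|+\delta$. Indeed, by compactness in $BV$, a sequence of counterexamples with $\lambda\to\infty$ would have a subsequence converging in $L^1$. By Lemma~\ref{LemCont}~a) and the lower semicontinuity of the perimeter, its limit would have the three properties for all late members of the subsequence.

Finally, unite the sets $A_S$ that come from the same $W\in\F$, and unite all waste sets. This partitions a cube of volume $(1+o(1))N/\lambda^d$ as in Lemma~\ref{LemVol}, with $\eta=O(\delta)$ and with $C_0$ independent of $\delta$. Apply that lemma and let $\delta\to0$.
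\end{proofi}

\begin{proofi}[Proof of Theorem~\ref{ThFoam}~a)]
Put $\lambda=\lfloor(t/h)^{1/d}\rfloor$, so that $\lambda=O(\sqrt t)$. We keep the notation of the proof of Theorem~\ref{ThOrder}~a). For any fixed $C_1$, the following estimates hold w.h.p., simultaneously for all admissible families $\F$:
\begin{align}
i(\Lambda_n)&=hN+O(N/t),\label{c1}\\
\sum_{W\in\F}\bigl(i(W)-H(W)\bigr)&=o(N),\label{c2}\\
\sum_{S\in\F\cup\{U\}}\bigl(i(S)-H(S)\bigr)&=o(N/\lambda)\qquad\text{if }B(\F)\le C_1N/\lambda,\label{c3}\\
i(U)&\le|U|\log|\A|+O(N\log t/t).\label{c4}
\end{align}
For~\eqref{c1}, use Lemma~\ref{LemConc} with $M=N$ and $s=N/t$. For~\eqref{c2}, take $s=Nt^{-1/4}$ instead.

For~\eqref{c3}, subtract from the sum of the localized expansions~\eqref{eq:chain} that of $i(\Lambda_n)$. The terms cancel except at the $M=O(\rho^dN/\lambda)$ sites within distance $\rho$ of the boundary of a window. Take $s=N/(\lambda\log t)$. The failure probability is at most
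\[
2\exp\bigl(-cN/(\lambda\rho^{2d}\log^2t)\bigr),
\]
and~\eqref{c1} accounts for the subtracted term. In both~\eqref{c2} and~\eqref{c3}, the failure probability is small enough for a union bound over the $2^{O(N\log t/t)}$ families. Estimate~\eqref{c4} follows by the same union bound from $\mu(i(U)\ge|U|\log|\A|+s)\le2^{-s}$.

It suffices to consider those $n$ for which $R_\W\le h+C_2/\lambda$, where $C_2>K$ is any fixed constant. Let $\F$ be the family in~\eqref{eq:family}. By~\eqref{eq:surface} and~\eqref{c1}, we have $B(\F)\le C_1N/\lambda$ for a suitable $C_1$. The windows of $\F$ are at distance more than $\rho$ from $G$, so~\eqref{eq:mix} gives $i(W)\le t+O(\log t)$ for $W\in\F$. Combining~\eqref{eq:family}, \eqref{c4} and~\eqref{c3}, we obtain
\begin{equation}\label{eq:excess}
NR_\W\ge\sum_{S\in\F\cup\{U\}}i(S)-o(N/\lambda)=hN+e(U)+\sum_{W\in\F}e(W)-o(N/\lambda).
\end{equation}

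It remains to check that the windows have nearly equal sizes. Apply~\eqref{c2} to the subfamily $\F'$ of windows with more than $\lambda^d$ sites. This gives
\[
h\sum_{W\in\F'}|W|\le\sum_{W\in\F'}H(W)\le t\,|\F'|+o(N)=h\lambda^d|\F'|+o(N),
\]
and hence $\sum_{W\in\F}(|W|-\lambda^d)^+=o(N)$. Moreover, $\lambda^d|\F|\le N+o(N)$ by~\eqref{eq:family}, while $\sum_W|W|=N-o(N)$. It follows that
\begin{equation}\label{eq:sizes}
\sum_{W\in\F}\bigl||W|-\lambda^d\bigr|=o(N).
\end{equation}
Lemma~\ref{LemFoam} and~\eqref{eq:excess} now give $R_\W\ge h+(K-o(1))/\lambda$. The claim for scans follows from~\eqref{eq:scan}.
\end{proofi}

\begin{proofi}[Proof of Theorem~\ref{ThFoam}~b)]
The unit cube shows that $K<\infty$. Fix $\varepsilon\in(0,1)$ and let $\lambda$ be as above. We scan the cells of a nearly optimal foam one after another. Each cell contains a small cube, which serves to adjust its entropy and to absorb fluctuations.

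\medskip\noindent\emph{1. The foam.} Choose a partition $(A_j)$ of $[0,L]^d$ as in~\eqref{eq:K}, with value at most $K+\varepsilon$. Let $D_j$ be a cube of side $q$ centred at a density point of $A_j$. For small $q$ these cubes are disjoint, lie in $[0,L]^d$, and satisfy $\sum_j|D_j\setminus A_j|\le q^d/20$.

By the theorem of Braides, Conti and Garroni~\cite{BCG}, a finite partition of a cube into sets of finite perimeter is an $L^1$-limit of polyhedral partitions, in such a way that the integral over the interfaces of any continuous even function of the normal converges. Apply this to $\tau(p)+\tau(-p)$, and then assign the whole of $D_j$ to the $j$-th set. For small $q$ we obtain a polyhedral partition $(A'_j)$ with
\[
D_j\subset A'_j,\qquad\bigl||A'_j|-1\bigr|\le q^d/10,\qquad\sum_jP_\tau(A'_j)\le(K+2\varepsilon)L^d .
\]

Extend this partition periodically, dilate it by $\lambda'=\lambda(1+q^d/2)^{1/d}$, and translate it by some $\xi\in[0,1)^d$. Keep the periods that lie in $[0,m-1]^d$ for every such $\xi$. The lattice points of their sets form \emph{cells} $S_1,\dots,S_J$ in the \emph{tile} $\Lambda_m$. They cover all but $O(\lambda m^{d-1})$ of its sites, and $J\le m^d/\lambda'^d$. By Lemma~\ref{LemCont}~b) we can choose $\xi$, with no lattice point on an interface, so that for large $n$
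\begin{equation}\label{eq:cells}
\sum_jH(S_j)\le hm^d+(K+3\varepsilon)\,m^d/\lambda .
\end{equation}

Each cell has boundary $O(\lambda^{d-1})$. By~\eqref{eq:glue}, $H(S_j)/t$ lies between $1+0.3q^d$ and $1+0.7q^d$. Without its small cube, the cell has entropy at most $(1-0.2q^d)t$. Order the small cube lexicographically, and remove sites from its end until the entropy of the cell is at most $t-\varepsilon\lambda^{d-1}$. Let $Z_j$ be the removed set, let $S'_j=S_j\setminus Z_j$, and let $T_j$ be the remaining part of the small cube. Then
\[
t-\varepsilon\lambda^{d-1}-C\le H(S'_j)\le t-\varepsilon\lambda^{d-1},\qquad|T_j|\ge cq^dt .
\]
A lexicographic interval in a small cube has boundary at most $C(q\lambda)^{d-1}$. We take $q$ so small that, for these intervals, the error in~\eqref{eq:glue} is at most $E=\varepsilon\lambda^{d-1}/8$.

\medskip\noindent\emph{2. The scan.} In the tile, read first $S'_1,\dots,S'_J$, each ending with $T_j$ in lexicographic order. Then read $Z_1,\dots,Z_J$, each in lexicographic order, and then the remaining sites. Pack $\Lambda_n$ with translates of the tile and read them one after another. Read the leftover sites last.

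Call a tile \emph{good} if
\begin{equation}\label{eq:good}
\Bigl|\sum_{l=j}^k\bigl(i(S'_l)-H(S'_l)\bigr)\Bigr|\le(k-j+1)^{1/2}\,t^{0.6}\qquad\text{for all }j\le k,
\end{equation}
and the same holds for the sets $Z_l$. By Lemma~\ref{LemConc}, each of these $t^{O(1)}$ conditions fails with probability at most $C\exp(-ct^{0.2}/\rho^d)$. So a tile is bad with probability at most $t^{-3}$. Lemma~\ref{LemConc} with radius $m$ shows that w.h.p.\ the fraction of bad tiles is at most $2t^{-3}$.

\medskip\noindent\emph{3. Parsing a good tile.} Put $t_1=t-(9d+2)\log t$. We cut the scan into intervals of information at most $t_1$. Let $Y_0=\emptyset$. Given $Y_{j-1}$, let $Y_j$ be the shortest final segment of $T_j$ for which the interval
\[
F_j=Y_{j-1}\cup(S'_j\setminus Y_j)
\]
satisfies $i(F_j)\le t_1$. We show by induction that $Y_j$ exists and that $i(Y_j)=O(t^{0.7})$. For any choice of the final segment, \eqref{eq:glue} gives
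\begin{equation}\label{eq:carry}
i(F_j)+i(Y_j)\le i(Y_{j-1})+i(S'_j)+2E .
\end{equation}
The right side is at most $t+o(t)$, while $i(T_j)\ge cq^dt$. Hence the choice $Y_j=T_j$ gives $i(F_j)\le t_1$, and $Y_j$ exists.

If $Y_j\ne\emptyset$, then $i(F_j)\ge t_1-C$ by minimality. In that case~\eqref{eq:carry} yields
\[
i(Y_j)\le i(Y_{j-1})+\bigl(i(S'_j)-H(S'_j)\bigr)-\varepsilon\lambda^{d-1}/2 .
\]
Sum this inequality from the last index $l$ with $Y_l=\emptyset$. By~\eqref{eq:good} and $\lambda^{d-1}\ge c\sqrt t$,
\[
i(Y_j)\le\max_{k\ge0}\bigl(\sqrt k\,t^{0.6}-k\varepsilon\lambda^{d-1}/2\bigr)\le\frac{t^{1.2}}{2\varepsilon\lambda^{d-1}}=O(t^{0.7}).
\]
This completes the induction. The sets $S'_j$ are thus covered by the $J+1$ intervals $F_1,\dots,F_J,Y_J$.

Next cut the concatenation of the sets $Z_j$ greedily into $z'$ intervals of information at most $t_1$. All but the last have information at least $t_1-C$. They have at most $J+z'$ nonempty intersections with the sets $Z_j$, and each intersection is a lexicographic interval in a small cube. By~\eqref{eq:glue} and goodness,
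\[
(z'-1)(t_1-C)\le\sum_jH(Z_j)+\sqrt J\,t^{0.6}+2E(J+z').
\]
Furthermore,
\[
H(Z_j)\le H(S_j)-H(S'_j)+E\le H(S_j)-t+2\varepsilon\lambda^{d-1}.
\]
These bounds imply first that $z'\le J$. Together with~\eqref{eq:cells} they then give, for large $n$,
\begin{equation}\label{eq:count}
(J+1+z')\,t\le\sum_jH(S_j)+3\varepsilon\lambda^{d-1}J\le hm^d+(K+6\varepsilon)\,m^d/\lambda .
\end{equation}

\medskip\noindent\emph{4. Earlier occurrences.} The tile has at most $m^{2d}$ intervals, and each has at most $2^{t_1}$ contents of information at most $t_1$. By stationarity, the intervals constructed in all good tiles therefore show at most $m^{2d}2^{t_1}$ different words. For each word, break the first interval that shows it into single letters. This creates at most $m^{3d}2^{t_1}=O(N/t^2)$ phrases, and every other interval has an earlier occurrence.

Break also the bad tiles, and all sites outside the cells, into single letters. W.h.p.\ this creates $o(N/(t\lambda))$ phrases. We have obtained a factorization of the kind that defines $z_\pi$. By~\eqref{eq:count}, for $n\ge n_0(\varepsilon)$,
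\[
\mu\bigl(R_\pi>h+(K+7\varepsilon)/\lambda\bigr)\le1/N .
\]

Let $\varepsilon=\varepsilon_n$ tend to $0$ so slowly that $n\ge n_0(\varepsilon_n)$ for all large $n$. Since $\sum_n n^{-d}<\infty$, the Borel--Cantelli lemma and part a) prove b). Finally, $K>0$ follows from b), Theorem~\ref{ThOrder}~a) and~\eqref{c1}.
\end{proofi}

\begin{proofi}[Proof of Corollary~\ref{Cor}]
a) Let $\tilde\mu$ be the empirical distribution of the $k$-blocks and $\mu^k$ their true law. Then $\E H(\tilde\mu)=H(\Lambda_k)-\E D(\tilde\mu\|\mu^k)$, and
\[
\E D(\tilde\mu\|\mu^k)\le C\sum_w\frac{\operatorname{Var}\tilde\mu(w)}{\mu^k(w)}.
\]
By~\eqref{eq:mix}, the covariances between the occurrence of $w$ in one block and its occurrences in all blocks sum to at most $C\rho^d\mu^k(w)$. Since $|\A|^{k^d}\le\sqrt N$, the right side is at most $N^{-1/2+o(1)}$. By Lemma~\ref{LemCont}~b), $e(\Lambda_k)=(P_\tau([0,1]^d)+o(1))k^{d-1}$. This proves the equality. The inequality follows from $P_\tau([0,1]^d)\ge K$ and $k^d\le t/(2h)$.

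\medskip
b) Let $\mathcal V=\{(1,0),(0,1),(1,1)\}$. To each pair $\{u,u+v\}$ with $v\in\mathcal V$ attach two fair bits, one at each end, which differ with probability $1/4$. Different pairs are independent. The letter at a site consists of its six bits. This is a connected, strongly mixing Gibbs source.

Let $\theta>0$ be the mutual information of the two bits of a pair. Then $e(S)$ is $\theta/2$ times the number of pairs with exactly one end in $S$, and $\tau(p)=\theta\sum_{v\in\mathcal V}(p\cdot v)^+$. The normal of a bounded set integrates to zero, so in $P_\tau$ we may replace $\tau$ by $\frac\theta2\sum_v|p\cdot v|$. This is the support function of the hexagon $\frac\theta2\sum_v[-v,v]$, which has area $3\theta^2$. Wulff's inequality~\cite{Mag} gives $P_\tau(A)\ge2\sqrt3\,\theta$ for $|A|=1$, with equality for a dilate of the hexagon. The hexagon tiles the plane, so $K=2\sqrt3\,\theta$ by Lemma~\ref{LemVol}.

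A rectangle, or a Peano--Hilbert interval of size $O(t)$, is a disjoint union $W$ of $O(\log t)$ rectangles. Consider a lattice square that is not at a corner of one of them. The mixed second difference of $\mathbf 1_W$ vanishes on it. Hence either $\mathbf 1_W$ is constant on the square, or its diagonal and exactly two of its sides are cut. Each edge belongs to two squares, so the number of cut diagonals is $|\partial W|+O(\log t)$. It follows that
\[
e(W)=\theta|\partial W|+O(\log t)\ge4\theta\sqrt{|W|}-O(\log t).
\]
Now~\eqref{eq:excess} and~\eqref{eq:sizes}, with $C_2>4\theta$, give $R_\W\ge h+(4\theta-o(1))/\lambda$. Since $4\theta=2K/\sqrt3$, the claim follows, using~\eqref{eq:scan} for the scan.
\end{proofi}

\section{CONCLUSIONS}

For connected, strongly mixing Gibbs sources, the smallest redundancy of a dictionary scheme is $(K+o(1))(h/\log N)^{1/d}$, where $K$ is the Kelvin constant of the entropic surface tension. It is attained by LZ77 along a scan that follows a nearly optimal foam. The loss comes from cutting the array into separately addressed pieces, and scanning need not add to it. The Peano--Hilbert scan has the optimal order for all connected Gibbs sources, but not always the optimal constant.

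Our lower bounds concern pointers of $\log N$ bits and uncoded literals. They do not apply to codes that compress pointers or letters conditionally on their lattice surroundings, and they show that a faster rate requires some departure from plain copying. We have not determined the constant at critical points or under phase coexistence, where Theorem~\ref{ThOrder} gives only the order.

\begin{thebibliography}{99}
\small
\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, 2000.
\bibitem{BCG} A.~Braides, S.~Conti, and A.~Garroni: Density of polyhedral partitions. Calc. Var. Partial Differential Equations 56 (2017), no.~2.
\bibitem{CGL} A.~Chambolle, A.~Giacomini, and L.~Lussardi: Continuous limits of discrete perimeters. ESAIM Math. Model. Numer. Anal. 44 (2010), 207--230.
\bibitem{CMW} A.~Cohen, N.~Merhav, and T.~Weissman: Scanning and sequential decision making for multi-dimensional data, Part I: the noiseless case. arXiv:cs/0609049.
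\bibitem{DK} A.~Dembo and I.~Kontoyiannis: Source coding, large deviations, and approximate pattern matching. IEEE Trans. Inform. Theory 48 (2002), 1590--1615.
\bibitem{DSS} J.~Ding, J.~Song, and R.~Sun: A new correlation inequality for Ising models with external fields. Probab. Theory Related Fields 186 (2023); arXiv:2107.09243.
\bibitem{FC} D.\,P.~Feldman and J.\,P.~Crutchfield: Structural information in two-dimensional patterns: entropy convergence and excess entropy. Phys. Rev. E 67 (2003), 051104.
\bibitem{Gan} M.~Ga\'nczorz: Entropy bounds for grammar compression. arXiv:1804.08547.
\bibitem{Geo} H.-O.~Georgii: Gibbs Measures and Phase Transitions. Second edition. De Gruyter, 2011.
\bibitem{GTW} E.~Glasner, J.-P.~Thouvenot, and B.~Weiss: Entropy theory without a past. Ergodic Theory Dynam. Systems 20 (2000), 1355--1370.
\bibitem{Kie} J.\,C.~Kieffer: A generalized Shannon--McMillan theorem for the action of an amenable group on a probability space. Ann. Probab. 3 (1975), 1031--1037.
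\bibitem{KMSS} T.~Kr\"uger, G.~Mont\'ufar, R.~Seiler, and R.~Siegmund-Schultze: Universally typical sets for ergodic sources of multidimensional data. Kybernetika 49 (2013), 868--882.
\bibitem{KMSS2} T.~Kr\"uger, G.~Mont\'ufar, R.~Seiler, and R.~Siegmund-Schultze: Sequential recurrence-based multidimensional universal source coding of Lempel--Ziv type. arXiv:1408.4433.
\bibitem{LZ86} A.~Lempel and J.~Ziv: Compression of two-dimensional data. IEEE Trans. Inform. Theory 32 (1986), 2--8.
\bibitem{LS} G.~Louchard and W.~Szpankowski: On the average redundancy rate of the Lempel--Ziv code. IEEE Trans. Inform. Theory 43 (1997), 2--8.
\bibitem{Lov} L.~Lov\'asz: Submodular functions and convexity. In: Mathematical Programming: The State of the Art. Springer, 1983, pp.~235--257.
\bibitem{Mag} F.~Maggi: Sets of Finite Perimeter and Geometric Variational Problems. Cambridge University Press, 2012.
\bibitem{MCL} S.~Martiniani, P.\,M.~Chaikin, and D.~Levine: Quantifying hidden order out of equilibrium. Phys. Rev. X 9 (2019), 011031.
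\bibitem{McD} C.~McDiarmid: On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press, 1989, pp.~148--188.
\bibitem{PWZ} E.~Plotnik, M.\,J.~Weinberger, and J.~Ziv: Upper bounds on the probability of sequences emitted by finite-state sources and on the redundancy of the Lempel--Ziv algorithm. IEEE Trans. Inform. Theory 38 (1992), 66--72.
\bibitem{RN} M.\,G.~Reyes and D.\,L.~Neuhoff: Row-centric lossless compression of Markov images. arXiv:1702.08055.
\bibitem{RW} D.\,J.~Rudolph and B.~Weiss: Entropy and mixing for amenable group actions. Ann. of Math. 151 (2000), 1119--1150.
\bibitem{Sav} S.\,A.~Savari: Redundancy of the Lempel--Ziv incremental parsing rule. IEEE Trans. Inform. Theory 43 (1997), 9--21.
\bibitem{SPB} F.\,N.\,M.~de Sousa Filho, V.\,G.~Pereira de S\'a, and E.~Brigatti: Entropy estimation in bidimensional sequences. arXiv:2207.02672.
\bibitem{Wyn} A.\,J.~Wyner: The redundancy and distribution of the phrase lengths of the fixed-database Lempel--Ziv algorithm. IEEE Trans. Inform. Theory 43 (1997), 1452--1464.
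\bibitem{LZ77} J.~Ziv and A.~Lempel: A universal algorithm for sequential data compression. IEEE Trans. Inform. Theory 23 (1977), 337--343.
\bibitem{LZ78} J.~Ziv and A.~Lempel: Compression of individual sequences via variable-rate coding. IEEE Trans. Inform. Theory 24 (1978), 530--536.
\end{thebibliography}

\end{document}
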